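\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\vote}{\mathrm{vote}}

\begin{document}
\title{Sharp computational thresholds for submatrix localization\\ via hypergraph planted clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noisy biclustering, a $K_1\times K_2$ block of mean $\mu$ is to be located in an $n_1\times n_2$ matrix of Gaussian noise. We determine the polynomial-time threshold of this problem, including its constant, when the two signal-to-noise ratios $\lambda_i=\mu^2K_i^2/n_i$ differ by a polynomial factor and at least one $K_i$ is polynomially larger than $\sqrt{n_i}$. In the range where the threshold is polynomially above the information limit, it is a rescaled Ingster--Donoho--Jin boundary. Above it, a linear-time algorithm recovers the block exactly. Below it, no polynomial-time algorithm finds even a small fraction of the block, unless the $k$-partite hypergraph planted clique conjecture is false. Thus an exact constant follows from a hardness assumption that involves only an exponent.

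The reduction allows any pattern of observed entries. For the principal submatrix problem with $\lambda=\Theta(\log n)$, it gives the exact exponent of the number of entries that an efficient non-adaptive algorithm must read. This number is $n^{2+o(1)}e^{-\lambda}$ as long as $\lambda\le\frac23\log\frac nK$. All results hold for a general class of noise distributions, which includes planted dense subgraphs of dense random graphs.
\end{abstract}

\section{Introduction}

\emph{Submatrix localization}, or \emph{noisy biclustering}, is the task of estimating two sets $C_1^*\subset[n_1]$ and $C_2^*\subset[n_2]$, of sizes $K_1$ and $K_2$, from the matrix
\begin{equation}\label{eq:model}
W=\mu\,\mathbf 1_{C_1^*}\mathbf 1_{C_2^*}^\top+Z .
\end{equation}
The two sets are independent and uniformly random, and the entries of $Z$ are independent $\calN(0,1)$. In the \emph{principal} version, $W$ is a symmetric $n\times n$ matrix and there is a single set $C^*$ of size $K$. Two guarantees are customary.
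\begin{itemize}
\item \emph{Exact recovery}: $\Prob\{\widehat C_i\ne C_i^*\}\to0$.
\item \emph{Weak recovery}: $|\widehat C_i\triangle C_i^*|/K_i\to0$ in probability.
\end{itemize}
The signal-to-noise ratios of a column sum and of a row sum are, respectively,
\[
\lambda_1=\frac{\mu^2K_1^2}{n_1},\qquad \lambda_2=\frac{\mu^2K_2^2}{n_2}.
\]
In the principal version both equal $\lambda=\mu^2K^2/n$.

Building on Deshpande and Montanari \cite{DM}, Hajek, Wu and Xu \cite{HWX} showed that message passing gives weak recovery in the principal model if $\lambda>1/e$. For \eqref{eq:model} with $K_1\asymp K_2$ and $(\lambda_1,\lambda_2)$ fixed, they showed that it does so in an explicit region $\calG$. These conditions are far from the information limits, and \cite{HWX} asks whether polynomial-time algorithms can do better. Reductions from planted clique look ill suited to a question about constants, since the assumption is itself imprecise by a polynomial factor.

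We show that such a reduction does give the exact constant once the shape of the problem is unbalanced. Let
\begin{equation}\label{eq:scaling}
n_i=n^{a_i+o(1)},\qquad K_i=n^{b_i+o(1)},\qquad 0<b_i<a_i .
\end{equation}
The case treated in \cite{HWX} lies on the hyperplane $2b_1-a_1=2b_2-a_2$. Off this hyperplane we may assume, by transposing, that $\sigma\triangleq 2b_1-a_1>2b_2-a_2$. We focus on
\begin{equation}\label{eq:regime}
0<\sigma<b_2 .
\end{equation}
The first inequality says that $K_1$ is polynomially larger than $\sqrt{n_1}$. If the second is reversed, there is no computational gap (Section~\ref{sec:it}). We allow $K_2$ to be smaller than $\sqrt{n_2}$.

Our proofs use little about the noise. Let $P_0$ be a distribution and $h$ a function, both depending on $n$, with
\begin{equation}\label{eq:noise}
\E_{P_0}[h]=0,\qquad \E_{P_0}[h^2]=1,\qquad |h|\le M=n^{o(1)} .
\end{equation}
For $|\theta|\le 1/M$ define $\mathrm dP_\theta=(1+\theta h)\,\mathrm dP_0$. From now on the entries of $W$ have law $P_\mu$ inside the submatrix and $P_0$ outside, so that $\mu^2=\chi^2(P_\mu\|P_0)$. We will always have $\mu=n^{-\Theta(1)}$.

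This covers $\Bern(p)$ versus $\Bern(q)$ when $q(1-q)=n^{-o(1)}$, with $\mu^2=(p-q)^2/(q(1-q))$. It also covers \eqref{eq:model}. Indeed, conditioning $\calN(\mu',1)$ and $\calN(0,1)$ on $[-\log n,\log n]$ changes the law of $W$ by $n^{-\omega(1)}$ in total variation. The likelihood ratio is then $1+\mu'(x+o(1))$ uniformly in $x$, so \eqref{eq:noise} holds with $\mu=(1+o(1))\mu'$ and $M=O(\log n)$.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $x\lesssim y$ for $x\le n^{o(1)}y$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Algorithms may be randomized. They perform real arithmetic, sample from $\calN(0,1)$ and $P_0$, and evaluate $h$ and elementary functions at unit cost. Model parameters are assumed computable from $n$ in polynomial time.

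\subsection{Algorithms and main results}

Our assumption is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB}. Take $k$ known blocks of $m$ vertices each. Under the null hypothesis, each set of $d$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each block, and all hyperedges among the chosen vertices are added. The problem is conjectured in \cite{BB} to be hard whenever $k=o(\sqrt{km})$. We need only the following weaker form.

\begin{conjecture}\label{conj}
Fix $d\ge3$ and $\epsilon>0$, and let $m=k^{1+\epsilon+o(1)}$. No polynomial-time test has both error probabilities tending to zero as $k\to\infty$.
\end{conjecture}

To see what threshold to expect, consider two steps of message passing. Let $p_j$ be the posterior probability that $j\in C_2^*$, given the sum of column $j$. Row sums weighted by $(p_j)$ have signal-to-noise ratio about $\mu^2\sum_jp_j^2$. With $\rho=K_2/n_2$, the constraint $p_j\le1$ leads to
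\[
\E[p_j^2]\approx\min_{0\le\gamma\le1}\rho^{1+\gamma}e^{\gamma(1+\gamma)\lambda_1/2}.
\]
Put $A=a_2-\sigma$ and $B=b_2-\sigma$, so that $0<B<A/2$. If $\lambda_1=2r\log n$, then $\mu^2=n^{-\sigma+o(1)}$, and the exponent of $\mu^2\sum_jp_j^2$ is the minimum over $\gamma$ of
\[
\Phi(\gamma,r)\triangleq B-\gamma(A-B)+\gamma(1+\gamma)r .
\]
This minimum changes sign at
\begin{equation}\label{eq:rstar}
r^*=\begin{cases}A/2-B,& B\ge A/4,\\[2pt] (\sqrt A-\sqrt B)^2,& B\le A/4 .\end{cases}
\end{equation}
The proofs use only the following identity, which is checked by substitution:
\begin{equation}\label{eq:Phi}
\Phi(\gamma^*,r)=\gamma^*(1+\gamma^*)(r-r^*),\qquad \gamma^*\triangleq\min\Big\{1,\frac{\sqrt B}{\sqrt A-\sqrt B}\Big\}.
\end{equation}

Above $r^*$, it suffices to screen the columns and then vote. For a set $S$ of columns let
\[
\vote(S)=\Big\{i:\ \sum_{j\in S}h(W_{ij})\ge M\sqrt{|S|}\log n\Big\},
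\]
and define $\vote(S)$ symmetrically for a set of rows.

\begin{algorithm}[htb]
\caption{Screening plus voting}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $W$, $\delta\in(0,1)$ and $q=\min\{4r^*,A\}$.
\STATE Choose a uniformly random set $I$ of $\lfloor(1-\delta)n_1\rfloor$ rows.
\STATE (Screening) Let $S=\{j:\sum_{i\in I}h(W_{ij})\ge\sqrt{2q|I|\log n}\}$.
\STATE (Voting) Let $R=\vote(S)\setminus I$. Return $\widehat C_2=\vote(R)$ and $\widehat C_1=\vote(\widehat C_2)$.
\end{algorithmic}
\end{algorithm}

Our first theorem says that no efficient algorithm has a lower threshold.

\begin{theorem}[Biclustering]\label{thm:bi}
Assume \eqref{eq:scaling}--\eqref{eq:noise} with $\sigma>2b_2-a_2$, and let $\lambda_1=(2r+o(1))\log n$ for a fixed $r>0$.
\begin{enumerate}
\item If $r>r^*$, then Algorithm~\ref{alg}, with any fixed $\delta<1-r^*/r$, exactly recovers $C_1^*$ and $C_2^*$ in time $O(n_1n_2)$.
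\item If $r<r^*$ and Conjecture~\ref{conj} holds, then there is $c>0$ with the following property. For $i=1,2$, no polynomial-time algorithm returns, with probability at least $1/n$ for all large $n$, a set of size $K_i$ that contains at least $n^{-c}K_i$ elements of $C_i^*$. In particular, neither set can be weakly recovered in polynomial time.
\end{enumerate}
\end{theorem}

The principal model is balanced, but it becomes unbalanced if one tries to save time by reading only some of the columns. Call an algorithm \emph{non-adaptive} if it chooses the entries that it reads, possibly at random, before seeing any of them. The second theorem gives the cost of the best such algorithm.

\begin{theorem}[Principal submatrix in sublinear time]\label{thm:sub}
In the principal model with noise \eqref{eq:noise}, let $K=n^{1-\beta+o(1)}$ and $\lambda=(2r+o(1))\log n$, where $0<\beta<1/2$ and $r>0$. Define
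\[
\kappa=\min_{0\le\gamma\le1}\big\{(1-\gamma)\beta+\gamma(1+\gamma)r\big\}=
\begin{cases}2r,&r\le\beta/3,\\ \beta-(\beta-r)^2/(4r),&\beta/3\le r\le\beta,\\ \beta,&r\ge\beta,\end{cases}
\]
and fix $\epsilon>0$.
\begin{enumerate}
\item A non-adaptive algorithm exactly recovers $C^*$ in time $O(n^{2-\kappa+\epsilon})$.
\item If Conjecture~\ref{conj} holds, then no non-adaptive polynomial-time algorithm that reads at most $n^{2-\kappa-\epsilon}$ entries weakly recovers $C^*$.
\end{enumerate}
\end{theorem}

Both converses follow from one result about arbitrary patterns of observed entries. Let $(V,E)$ be a graph, with loops allowed. Let $\xi_i\sim\Bern(\rho_i)$, $i\in V$, be independent, with $0<\rho_i\le1/2$, and put $C^*=\{i:\xi_i=1\}$. Given $\xi$, we observe independent variables
\begin{equation}\label{eq:general}
W_{ij}\sim P_{\mu\xi_i\xi_j},\qquad \{i,j\}\in E .
\end{equation}
We write $j\sim i$ if $j\ne i$ and $\{i,j\}\in E$. The vertices are partitioned into a \emph{heavy} set $H$ and a \emph{light} set $L$. The graph and the partition may be drawn by any polynomial-time sampler, independently of $\xi$.

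\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$ and $C\ge1$. Let $|V|\le n^C$, $n^{-C}\le\mu\le n^{-c/2}$, $1\le\tau\le C\log n$ and $0\le\gamma\le1$. Suppose that every outcome of the sampler satisfies
\begin{align}
\mu^2\sum_{j\in L}\rho_j^2&\le(1-c)\tau,\label{eq:a}\\
\mu^2\sum_{j\in H}\rho_j^{1+\gamma}e^{\gamma(1+\gamma)\tau/2}&\le n^{-c},\label{eq:b}\\
\max_{i\in L}\ \mu^2\sum_{j\in L,\,j\sim i}\rho_j^2&\le n^{-c}.\label{eq:c}
\end{align}
If Conjecture~\ref{conj} holds, then no polynomial-time algorithm returns, with probability at least $n^{-C}$ for all large $n$, a nonempty set $S\subset V$ such that
\begin{equation}\label{eq:success}
\mu|S\cap C^*|\ge n^{c}\sqrt{|S|}.
\end{equation}
\end{theorem}

Condition \eqref{eq:a} says that the first messages into a heavy vertex have signal-to-noise ratio below $\tau$. Conditions \eqref{eq:b} and \eqref{eq:c} say that the messages into a light vertex stay uninformative.

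\subsection{Comparison with information limits}\label{sec:it}

In the Gaussian model, maximum likelihood achieves exact recovery once $\mu^2\min\{K_1,K_2\}/\log n\to\infty$; see \cite{BIS} and \cite[Corollary 1]{HWX}. At the threshold of Theorem~\ref{thm:bi},
\begin{equation}\label{eq:muK}
\mu^2K_1=n^{a_1-b_1+o(1)},\qquad \mu^2K_2=n^{B+o(1)},
\end{equation}
so the computational gap is polynomial. If instead $B<0$, the necessary condition for weak recovery forces $\lambda_1\ge n^{|B|-o(1)}$. Column sums then find $C_2^*$ exactly, and voting attains the information limit for $C_1^*$ \cite[Theorems 3 and 4]{HWX}.

For example, let $n_1=n_2=n$, $K_1=n^{3/4}$ and $K_2=n^{2/3}$. The sum of all entries detects the submatrix when $\mu^2\gg n^{-5/6}$. Recovery becomes possible at $\mu^2\asymp n^{-2/3}\log n$. Under Conjecture~\ref{conj}, it becomes possible in polynomial time precisely at
\[
\mu^2=(1+o(1))\frac{\log n}{6\sqrt n}.
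\]
The condition of \cite{HWX} for thresholding the column sums requires four times this value.

In Theorem~\ref{thm:sub}, maximum likelihood applied to $n^{1-\beta+\epsilon}$ columns succeeds for every $r>0$. Since $\kappa<\beta$ when $r<\beta$, the converse in that range is a computational statement.

\subsection{Comparison with the message passing region}

The boundary of $\calG$ is the curve $\{(ye^{-1/y},e^{-y}/y):y>0\}$ \cite{HWX}. As $y\to\infty$, it satisfies $\lambda_1\sim\log(1/\lambda_2)$. In our scaling $\lambda_2=n^{2B-A+o(1)}$, so extrapolating $\calG$ predicts the threshold $r=A/2-B$. Under Conjecture~\ref{conj}, this prediction is correct for all polynomial-time algorithms if $B\ge A/4$.

If $B<A/4$, the prediction is too optimistic. The exponential update rule of \cite{HWX} corresponds to $\gamma=1$, and it then draws its strength from columns whose weights, read as posterior probabilities, exceed one.

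The two branches of \eqref{eq:rstar} form the detection boundary of Ingster \cite{Ingster} and Donoho and Jin \cite{DJ04} for $n^B$ signals among $n^A$ coordinates. Screening at the level $q$, and rescaled versions of this boundary, are known from classification \cite{DJ09} and from the analysis of a particular clustering algorithm \cite{JKW}. Our algorithm follows those ideas, and the main contribution here is the converse.

\subsection{Computational barriers}

Reductions from planted clique to submatrix problems begin with Ma and Wu \cite{MW} and include \cite{CLR,BBH,BB}. They identify exponents, for detection or for recovery over enlarged classes of distributions. Bresler and Jiang \cite{BJ} gave reductions that separate recovery from detection, without reaching the algorithmic threshold. Nagda and Raghavendra \cite{NR} derived from the planted clique conjecture the sharp value of the vanishing advantage of efficient tests for planted clique itself.

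Sharp recovery thresholds are known for restricted algorithms. Sohn and Wein \cite{SoW}, refining \cite{ScW}, proved that low-degree polynomials fail for $\lambda<1/e$. They remark that current reduction techniques do not appear able to capture such thresholds; see also \cite{Li,NW}. We are not aware of a published reduction that obtains the constant in a computational recovery threshold from a planted clique assumption. The information limits of detection for unbalanced shapes are studied in \cite{KC}.

Sublinear-time algorithms for planted clique were introduced in \cite{MAC}, together with reductions for structured query patterns. Mardia, Verchand and Wein \cite{MVW} proved low-degree lower bounds for all non-adaptive patterns when the signal-to-noise ratio is polynomially large. They ask for reductions that handle arbitrary patterns, and for the behavior closer to the computational threshold. Theorem~\ref{thm:sub} addresses the counterparts of both questions for recovery with $\mu\to0$.

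Two questions remain open. Theorem~\ref{thm:main} gives no constant in the balanced case, so it does not establish the optimality of $1/e$. Theorem~\ref{thm:sub} does not cover adaptive queries.

\section{Simulation of message passing}\label{sec:rounds}

The data \eqref{eq:general} contain information about $\xi$ that is easy to extract, so a reduction cannot take all of them from a hard instance. In this section we split the entries into two groups. The first group carries the information that message passing would find, and the reduction can generate it unaided. The second group depends on $\xi$ only through its deviation from the resulting posterior mean.

Throughout Sections~\ref{sec:rounds} and~\ref{sec:reduction}, the assumptions of Theorem~\ref{thm:main} are in force. We condition on the graph and the partition, and all bounds are uniform in them. Put
\[
\zeta=n^{-c/4},\qquad T=\lceil 12C/c\rceil+2 .
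\]
Then $\mu\le\zeta^2$, and \eqref{eq:b} implies $\mu^2\sum_{j\in H}\rho_j^2\le\zeta^4$.

We use the matrix Chernoff bound \cite{Tropp} in the following form. If $X_i$ are independent $D\times D$ matrices with $0\preceq X_i\preceq R\,\mathbf I$, then
\begin{equation}\label{eq:chernoff}
\Prob\Big\{\Big\|\sum_iX_i\Big\|\ge2\Big\|\sum_i\E X_i\Big\|+Rt\Big\}\le De^{-t}.
\end{equation}
We always take $t=\log^2n$ and $D=n^{O(1)}$.

Give each non-loop edge $e$ an independent random \emph{type}, which is either $*$ or a pair $(s,i)$ with $0\le s<T$ and $i\in e$. The type $(0,i)$ has probability $\pi_e(0,i)=1-c/3$ if $i$ is heavy and the other endpoint is light. Every other pair has probability $\pi_e(s,i)=c/(6T)$. The type $*$ takes the remaining probability $\pi_e(*)\ge c/(6T)$. A loop at $i$ has type $(0,i)$.

Given $\xi$, we generate the entries in rounds $s=0,\dots,T-1$. The \emph{record} of a round consists of the edges drawn in it, their types and their values. Let $p_i^s$ be the posterior probability that $\xi_i=1$, given the records of the rounds before $s$. Thus $p^0=\rho$. Set $p^{-1}=0$ and
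\[
u^s=\xi-p^s,\qquad \Delta^s=p^s-p^{s-1}.
\]
In round $s$, each edge $e=\{i,j\}$ of type $(s,i)$ is drawn independently from $P_\theta$, where
\begin{equation}\label{eq:round}
\theta=\theta_e(\xi_i)=\frac{\mu\,\Delta_j^s}{\pi_e(s,i)}\cdot\frac{u_i^{s-1}+u_i^s}{2}.
\end{equation}
For a loop we use $\theta_e(\xi_i)=\mu\xi_i$ instead. Finally, write $p=p^T$, and draw each edge of type $*$ independently from $P_\theta$, where
\begin{equation}\label{eq:star}
\theta=\frac{\mu\,(\xi_i-p_i)(\xi_j-p_j)}{\pi_e(*)} .
\end{equation}
All these parameters are $O(\mu)$, so $|\theta|M=o(1)$.

\begin{lemma}\label{lmm:rounds}
The above procedure has the following properties.
\begin{enumerate}
\item Given the records of all $T$ rounds, the $\xi_i$ are independent $\Bern(p_i)$, and $p$ is computable in polynomial time.
\item With overwhelming probability,
\begin{equation}\label{eq:pbounds}
\mu^2\sum_{j\in H}p_j^2\lesssim\zeta^4,\qquad \mu^2\sum_{j\in L}p_j^2\lesssim1,\qquad \max_{i\in L}\ \mu^2\sum_{j\in L,\,j\sim i}p_j^2\lesssim\zeta^4 .
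\end{equation}
\item The law of $(\xi,W)$ is within total variation distance $o(n^{-C})$ of \eqref{eq:general}.
\end{enumerate}
\end{lemma}

\begin{proof}
(Posterior) Each parameter \eqref{eq:round} is a function of earlier records and of the single variable $\xi_i$. Hence the likelihood of the records factors over the vertices, and the posterior is a product measure. Round $s$ adds to the log-odds of $\xi_i$ the quantity
\[
\Lambda_i^s=\sum_{e\text{ of type }(s,i)}\log\frac{1+\theta_e(1)h(W_e)}{1+\theta_e(0)h(W_e)} .
\]
This proves the first claim. The posteriors do not change if we also condition on all the types, which we do in proving the second claim.

(Size of the updates) Let $\epsilon_e=\theta_e(1)-\theta_e(0)$. This equals $\mu\Delta_j^s/\pi_e(s,i)$, or $\mu$ for a loop. Let $v_i^s$ be the sum of $\epsilon_e^2$ over the edges of type $(s,i)$.

Given $\xi$ and the past, the terms of $\Lambda_i^s$ are independent and bounded by $2M|\epsilon_e|$ in absolute value. The mean of each term is plus or minus a Kullback--Leibler divergence. This is at most the corresponding $\chi^2$-divergence, which is at most $2\epsilon_e^2$. By Hoeffding's inequality, $|\Lambda_i^s|\le 2v_i^s+M\sqrt{v_i^s}\log n$ w.o.p. Since $p_i^{s+1}/p_i^s$ lies between $e^{-|\Lambda_i^s|}$ and $e^{|\Lambda_i^s|}$, it follows that w.o.p., for all $i$ and $s$,
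\begin{equation}\label{eq:update}
v_i^s\le\zeta\quad\Longrightarrow\quad|\Delta_i^{s+1}|\lesssim\sqrt{v_i^s}\;p_i^s .
\end{equation}

Consider round $0$, in which $\Delta^0=\rho$. For light $i$, conditions \eqref{eq:b} and \eqref{eq:c} give $v_i^0=O(\zeta^4)$. For heavy $i$, conditions \eqref{eq:a} and \eqref{eq:b} give
\[
v_i^0\le\frac{(1-c)\tau}{(1-c/3)^2}+O(\zeta^4)\le(1-c/3)\tau+o(1).
\]
Put $y_e=\epsilon_eh(W_e)/(1+\theta_e(0)h(W_e))$, which is uniformly $o(1)$. Given $\xi_i=0$, it has mean zero and variance $(1+o(1))\epsilon_e^2$. A change of measure and Taylor's theorem yield, for large $n$,
\[
\E\big[e^{\gamma\Lambda_i^0}\mid\xi_i=1\big]=\prod_e\E\big[(1+y_e)^{1+\gamma}\mid\xi_i=0\big]\le e^{(1+o(1))\gamma(1+\gamma)v_i^0/2}\le e^{\gamma(1+\gamma)\tau/2}.
\]
Moreover, $p_i^1\le\min\{1,2\rho_ie^{\Lambda_i^0}\}\le(2\rho_ie^{\Lambda_i^0})^\gamma$. Therefore
\[
\E[(p_i^1)^2]=\E[\xi_ip_i^1]\le2\rho_i^{1+\gamma}e^{\gamma(1+\gamma)\tau/2}.
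\]
The $p_i^1$ are independent, so \eqref{eq:b} and the scalar case of \eqref{eq:chernoff} give $\mu^2\sum_{j\in H}(p_j^1)^2\lesssim\zeta^4$ w.o.p. Define $q_i=\max\{\rho_i,p_i^1\}$ for heavy $i$ and $q_i=\rho_i$ for light $i$. Then $(q_i)$ satisfies the three bounds in \eqref{eq:pbounds}.

We claim that w.o.p., for $1\le s\le T$, we have $p_i^s\le(1+o(1))q_i$ and
\begin{equation}\label{eq:decay}
|\Delta_i^s|\lesssim\zeta^{s-1}q_i\quad(i\in H),\qquad |\Delta_i^s|\lesssim\zeta^{s}q_i\quad(i\in L).
\end{equation}
For $s=1$ this is trivial on $H$, and it follows from \eqref{eq:update} on $L$. Suppose that it holds for $s$. Summing separately over heavy and light neighbors gives
\[
v_i^s\lesssim\zeta^4\zeta^{2s-2}+\zeta^{2s}\lesssim\zeta^{2s}\quad(i\in H),\qquad
v_i^s\lesssim\zeta^4\zeta^{2s-2}+\zeta^4\zeta^{2s}\lesssim\zeta^{2s+2}\quad(i\in L).
\]
Now \eqref{eq:update} gives the claim for $s+1$. The case $s=T$ proves \eqref{eq:pbounds}.

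(Law of the entries) First modify the procedure by using $p^{T-1}$ in place of $p$ in \eqref{eq:star}. We show that this produces exactly \eqref{eq:general}.

Let $\calF_s$ be generated by $\xi$ and the records of the rounds before $s$. Let $E_s$ be the set of edges not drawn in those rounds, and let $\bar\pi_e(s)=\Prob\{e\in E_s\}$. We prove by backward induction that, given $\calF_s$, the entries indexed by $E_s$ are independent, with
\begin{equation}\label{eq:induction}
W_{ij}\sim P_\theta,\qquad\theta=\mu\,u_i^{s-1}u_j^{s-1}/\bar\pi_e(s).
\end{equation}
For $s=T$ this is the definition of the modified procedure.

Assume the statement for $s+1$. The laws in that statement involve only $u^s$, which is $\calF_s$-measurable, so they do not depend on the values drawn in round $s$. Given $\calF_s$, each non-loop edge $e=\{i,j\}\in E_s$ independently has type $(s,i)$, has type $(s,j)$, or lies in $E_{s+1}$. The respective probabilities are $\pi_e(s,i)$, $\pi_e(s,j)$ and $\bar\pi_e(s+1)$, each divided by $\bar\pi_e(s)$. Given these choices, the entries are independent, and the law of each depends only on its own choice. Hence the entries are independent given $\calF_s$.

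Since $\theta\mapsto P_\theta$ is affine, the entry $W_{ij}$ has law $P_\theta$ with
\[
\theta=\frac{\mu}{\bar\pi_e(s)}\Big(\Delta_j^s\,\frac{u_i^{s-1}+u_i^s}{2}+\Delta_i^s\,\frac{u_j^{s-1}+u_j^s}{2}+u_i^su_j^s\Big)=\frac{\mu\,u_i^{s-1}u_j^{s-1}}{\bar\pi_e(s)},
\]
where we used $\Delta^s=u^{s-1}-u^s$. Loops occur only for $s=0$, and they satisfy \eqref{eq:induction} by definition. This completes the induction. As $u^{-1}=\xi$, the case $s=0$ is \eqref{eq:general}.

Finally, $P_\theta$ and $P_{\theta'}$ are at total variation distance at most $|\theta-\theta'|/2$. Given $\calF_T$, the two procedures therefore differ by $O(n^{2C}\|\Delta^T\|_\infty)$. By \eqref{eq:decay}, this is w.o.p.\ $\lesssim n^{2C}\zeta^{T-1}\le n^{-C}\zeta$.
\end{proof}

\section{Proof of the reduction}\label{sec:reduction}

It remains to generate the entries \eqref{eq:star} without knowing $\xi$. We first put Conjecture~\ref{conj} in a Gaussian form. Set
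\[
\epsilon=\frac{c}{32(C+1)},\quad \ell=\lceil2C/\epsilon\rceil+1,\quad n=\lceil k^{1/\epsilon}\rceil,\quad m=\lceil k^{1+\epsilon}\rceil,\quad N=(km)^\ell,\quad \mu_0=\frac1{\log n}.
\]
Call $x\in\{0,1\}^{[k]\times[m]}$ a \emph{transversal} if it has exactly one $1$ in each of the $k$ blocks, and put $z=x^{\otimes\ell}\in\{0,1\}^N$. Let $G$ and $G'$ be independent $N\times N$ matrices of independent $\calN(0,1)$ entries. Consider testing
\begin{equation}\label{eq:source}
(Y,Y')=(G,G')\qquad\text{versus}\qquad(Y,Y')=(\mu_0zz^\top+G,\ \mu_0zz^\top+G').
\end{equation}
The next lemma combines standard tools and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lmm:source}
Suppose that a polynomial-time test for \eqref{eq:source} accepts with negligible probability under the null. Suppose also that, for all large $k$ and every transversal $x$, it accepts with probability at least $n^{-C-1}$ under the alternative. Then Conjecture~\ref{conj} is false.
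\end{lemma}

We now express each $\xi_i-p_i$ as a random linear function of $z$. The $p_i$ range over many orders of magnitude. To accommodate this, different vertices use different tensor powers of $x$.

\begin{lemma}\label{lmm:design}
Given $p\in[0,1]^V$, one can sample independent vectors $g_i\in\mathbb R^N$ in polynomial time such that, for every transversal $x$, the variables $p_i+\langle g_i,z\rangle$ are independent $\Bern(p_i)$. If $p$ satisfies \eqref{eq:pbounds}, then w.o.p.
\begin{equation}\label{eq:norms}
\Big\|\sum_{i<j,\ i\sim j}g_ig_i^\top\otimes g_jg_j^\top\Big\|\le\frac{\zeta^{1/2}}{\mu^2},\qquad
\Big\|\sum_{i\in V}g_ig_i^\top\Big\|\le\frac{\zeta^{1/2}}{\mu^2}.
\end{equation}
Here $V$ is identified with $\{1,\dots,|V|\}$.
\end{lemma}

\begin{proof}
Let $\bar p_i=\max\{p_i,1/|V|\}$. Since $\mu^2\le\zeta^4$, the vector $\bar p$ satisfies \eqref{eq:pbounds} whenever $p$ does. Put
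\[
t_i=\zeta^2/\mu\quad(i\in H),\qquad t_i=\zeta/\mu\quad(i\in L).
\]
Then $1\le t_i\le t_i/\bar p_i\le n^{2C}$. Let $\ell_i$ be the least positive integer with $k^{\ell_i}\ge t_i/\bar p_i$. We have $\ell_i\le\ell$ and $k^{\ell_i}\le kt_i/\bar p_i\le n^{2C+1}$. Using $m\le2k^{1+\epsilon}$ and $k\le n^\epsilon$, we obtain
\begin{equation}\label{eq:length}
\bar p_im^{\ell_i}\le2^\ell\,t_i\,n^{\epsilon(2C+2)}=2^\ell\,t_i\,\zeta^{-1/4}.
\end{equation}

To sample $g_i$, choose $\mathbf b\in[k]^{\ell_i}$ uniformly, and draw independent $\chi_{\mathbf a}\sim\Bern(p_i)$ for $\mathbf a\in[m]^{\ell_i}$. For each $\mathbf a$, extend the tuple $((\mathbf b_1,\mathbf a_1),\dots,(\mathbf b_{\ell_i},\mathbf a_{\ell_i}))$ to length $\ell$ by repeating its last element, and give this coordinate of $g_i$ the value $\chi_{\mathbf a}-p_i$. All other coordinates are zero. Whatever $x$ and $\mathbf b$ are, $z$ equals $1$ at exactly one of these $m^{\ell_i}$ coordinates. Hence $p_i+\langle g_i,z\rangle\sim\Bern(p_i)$.

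The matrix $\E[g_ig_i^\top]$ is diagonal, with entries at most
\[
p_ik^{-\ell_i}\le\alpha_i\triangleq\bar p_i^2/t_i .
\]
By \eqref{eq:length} and the scalar case of \eqref{eq:chernoff}, we have $\|g_i\|^2\le R_i\triangleq t_i\zeta^{-1/4}\log^3n$ w.o.p. We may therefore replace $g_ig_i^\top$ by $X_i=g_ig_i^\top\mathbf 1\{\|g_i\|^2\le R_i\}$, which satisfies $\E X_i\preceq\alpha_i\mathbf I$.

Three quantities will control the first norm:
\[
\Sigma_1=\max_{i,j}R_iR_j,\qquad \Sigma_2=\max_iR_i\sum_{j\sim i}\alpha_j,\qquad \Sigma_3=\sum_i\sum_{j\sim i}\alpha_i\alpha_j .
\]
Clearly $\mu^2\Sigma_1\lesssim\zeta^{3/2}$. For the other two we split the sums according to the classes of $i$ and $j$. Up to factors $n^{o(1)}$, \eqref{eq:pbounds} gives the following upper bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
classes of $(i,j)$&$(H,H)$&$(H,L)$&$(L,H)$&$(L,L)$\\\hline
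$\mu^2\,t_i\sum_{j\sim i}\alpha_j$&$\zeta^4$&$\zeta$&$\zeta^3$&$\zeta^4$\\
$\mu^2\sum_i\sum_{j\sim i}\alpha_i\alpha_j$&$\zeta^4$&$\zeta$&$\zeta$&$\zeta^2$
\end{tabular}
\end{center}
Thus $\mu^2(\Sigma_1+\Sigma_2+\Sigma_3)\lesssim\zeta^{3/4}$.

Group the edges $i<j$ by the most significant binary digit in which $i$ and $j$ differ. This gives $O(\log n)$ bipartite graphs, in each of which $i$ is on the left and $j$ is on the right. Fix one of them, and restrict $\sim$ to it. Its contribution is $\sum_iX_i\otimes S_i$, where $S_i=\sum_{j\sim i}X_j$. Applying \eqref{eq:chernoff} to the right vertices gives, w.o.p.,
\[
\max_iR_i\|S_i\|\lesssim\Sigma_2+\Sigma_1,\qquad
\Big\|\sum_i\alpha_iS_i\Big\|=\Big\|\sum_j\Big(\sum_{i\sim j}\alpha_i\Big)X_j\Big\|\lesssim\Sigma_3+\Sigma_2 .
\]
Now condition on the right vertices. The matrices $X_i\otimes S_i$ are independent, have norm at most $R_i\|S_i\|$, and have total mean $\preceq\mathbf I\otimes\sum_i\alpha_iS_i$. A further application of \eqref{eq:chernoff} gives
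\[
\Big\|\sum_iX_i\otimes S_i\Big\|\lesssim\Sigma_1+\Sigma_2+\Sigma_3 .
\]
Summing over the bipartite graphs proves the first bound in \eqref{eq:norms}.

The second bound follows directly from \eqref{eq:chernoff}, because $\mu^2\sum_i\alpha_i\lesssim\mu/\zeta\le\zeta$ and $\mu^2\max_iR_i\lesssim\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a polynomial-time algorithm achieves \eqref{eq:success} with probability at least $n^{-C}$. Put $\nu=\mu\zeta^{-1/8}$. We construct a test for \eqref{eq:source}.
\begin{enumerate}
\item Sample the graph and the partition. Sample a vector $\xi^\circ$ from the prior, and run the $T$ rounds of Section~\ref{sec:rounds} with it. Keep the records, compute $p$, and discard $\xi^\circ$.
\item Sample $(g_i)$ as in Lemma~\ref{lmm:design}. Reject if \eqref{eq:norms} fails.
\item Let $\Gamma$ be the Gram matrix of the vectors $g_i\otimes g_j$, indexed by the edges $e=\{i<j\}$ of type $*$. Set
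\[
U_e=\frac{\nu}{\mu_0}\,g_i^\top Yg_j+\eta_e,\qquad \eta\sim\calN\Big(0,\ \mathbf I-\frac{\nu^2}{\mu_0^2}\Gamma\Big).
\]
Draw $W_e\sim P_\theta$, where $\theta=\zeta^{1/8}U_e\mathbf 1\{|U_e|\le\log n\}/\pi_e(*)$.
\item Run the algorithm on $W$ to obtain $S$, rejecting if $S$ is empty. Put $w=|S|^{-1/2}\sum_{i\in S}g_i$. Accept if and only if $\|Y'w\|_\infty\ge1/\mu$.
\end{enumerate}
Step 3 is well defined for large $n$, since \eqref{eq:norms} gives $\nu^2\|\Gamma\|/\mu_0^2\le\zeta^{1/4}\log^2n$, and $|\theta|M=o(1)$.

In step 4, \eqref{eq:norms} gives $\|w\|\le\zeta^{1/4}/\mu$, and $w$ is independent of $G'$. Hence, under both hypotheses, w.o.p.
\begin{equation}\label{eq:null}
\|G'w\|_\infty\le\zeta^{1/4}(\log n)/\mu=o(1/\mu).
\end{equation}
In particular, the test accepts with negligible probability under the null.

Now fix a transversal $x$, and \emph{define} $\xi_i=p_i+\langle g_i,z\rangle$. By Lemma~\ref{lmm:design} and the first part of Lemma~\ref{lmm:rounds}, the vectors $\xi$ and $\xi^\circ$ have the same conditional law given the records. So the records are distributed, jointly with $\xi$, as if they had been generated from $\xi$. By the second part of Lemma~\ref{lmm:rounds} and Lemma~\ref{lmm:design}, the bounds \eqref{eq:pbounds} and \eqref{eq:norms} hold w.o.p.

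Condition on the records and on vectors $(g_i)$ satisfying \eqref{eq:norms}. The variables $g_i^\top Gg_j$ are Gaussian with covariance $\Gamma$. Therefore the $U_e$ are independent, with law $\calN(\nu(\xi_i-p_i)(\xi_j-p_j),1)$. As $\nu\le1$, truncation at $\log n$ changes their means negligibly. Since $P_\theta$ is affine in $\theta$ and $\zeta^{1/8}\nu=\mu$, the entries of type $*$ have the law \eqref{eq:star}, up to a negligible error.

By the third part of Lemma~\ref{lmm:rounds}, the law of $(\xi,W)$ is thus within $o(n^{-C})$ of \eqref{eq:general}. So with probability at least $n^{-C}/2$, all of \eqref{eq:success}, \eqref{eq:pbounds}, \eqref{eq:norms} and \eqref{eq:null} hold. On this event, the Cauchy--Schwarz inequality gives
\[
\langle w,z\rangle=\frac1{\sqrt{|S|}}\sum_{i\in S}(\xi_i-p_i)\ge\frac{n^c}{\mu}-\|p\|\ge\frac{n^c}{2\mu}.
\]
At any coordinate where $z$ equals $1$, the vector $Y'w$ is then at least $\mu_0n^c/(2\mu)-o(1/\mu)\ge1/\mu$, and the test accepts. By Lemma~\ref{lmm:source}, Conjecture~\ref{conj} is false.
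\end{proof}

\begin{remark}
Step 3 is a dense Bernoulli rotation in the sense of Brennan and Bresler \cite[Section 8]{BB}, who also use random design matrices. The additional feature of Lemma~\ref{lmm:design} is the choice of a separate tensor order for each vertex, which accommodates inhomogeneous priors and arbitrary graphs. Viewing message passing as a sequence of independent observations of each coordinate is familiar from optimality proofs for first-order methods \cite{MoW}. Section~\ref{sec:rounds} turns this view into a sampler, so that discarding $\xi^\circ$ lets the hard instance choose the planted set.

The constant survives for the following reason. The first messages into the heavy vertices are simulated with a loss of only a factor $1-c$. Everything else is allowed to lose a small power of $n$. This is affordable because a constant-factor margin in $\lambda_1$ is a polynomial margin in \eqref{eq:b}. In the balanced case $\lambda_1$ is bounded, and no such margin is available.
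\end{remark}

\section{Proofs of the threshold theorems}

We use the following moderate deviation estimate. Let $X$ be a sum of independent centered variables, each bounded by $a$ in absolute value, with total variance $v$. If $t^2/v\to\infty$ and $ta/v\to0$, then
\begin{equation}\label{eq:md}
\Prob\{X\ge t\}=\exp\big(-(1+o(1))t^2/(2v)\big).
\end{equation}
The upper bound is Bernstein's inequality, and the lower bound is Kolmogorov's \cite[Lemma 8.1]{LT}.

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
(Achievability) Fix $C_1^*$ and $C_2^*$. Under $P_\mu$, the variable $h$ has mean $\mu$ and variance $1+o(1)$. By Hoeffding's inequality, a vote over a fixed nonempty set $S$ of columns classifies each row correctly w.o.p., provided that
\begin{equation}\label{eq:vote}
\mu|S\cap C_2^*|\ge2M\sqrt{|S|}\log n .
\end{equation}
The same holds with rows and columns exchanged.

Condition on a set $I$ with $|I\cap C_1^*|=(1-\delta+o(1))K_1$, which holds with probability tending to one. Let $f^*=(\sqrt q-\sqrt{r^*})^2$. If $B\ge A/4$, then $q=4r^*$ and $f^*=r^*$. Otherwise $q=A$ and $f^*=B$. In both cases,
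\begin{equation}\label{eq:fstar}
0<f^*\le B,\qquad 2B-A+q-2f^*=0 .
\end{equation}
Put $r_1=(1-\delta)r>r^*$, and choose $f\in(0,f^*)$ with $\sqrt f>\sqrt q-\sqrt{r_1}$.

The screening statistic has variance $(1+o(1))|I|$. Its mean is $(1+o(1))\sqrt{2r_1|I|\log n}$ for $j\in C_2^*$, and zero otherwise. By \eqref{eq:md}, a column in $C_2^*$ is selected with probability at least $n^{-f-o(1)}$, and any other column with probability $n^{-q+o(1)}$. The columns are independent and $f<b_2$. Hence, by the inequalities of Chebyshev and Markov, with probability tending to one,
\[
|S\cap C_2^*|\ge n^{b_2-f-o(1)},\qquad |S\setminus C_2^*|\le n^{a_2-q+o(1)} .
\]
Together with $\mu^2=n^{-\sigma+o(1)}$ and \eqref{eq:fstar}, this gives
\[
\frac{\mu^2|S\cap C_2^*|^2}{|S|}\ge n^{\min\{B-f,\ 2B-A+q-2f\}-o(1)}\ge n^{f^*-f-o(1)} .
\]
So \eqref{eq:vote} holds. As $S$ is independent of the rows outside $I$, we obtain $R=C_1^*\setminus I$ with probability tending to one. By \eqref{eq:muK}, the votes over the fixed sets $C_1^*\setminus I$ and $C_2^*$ are also correct w.o.p. Thus $\widehat C_2=C_2^*$ and $\widehat C_1=C_1^*$. Each step of the algorithm takes time $O(n_1n_2)$.

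(Converse) Apply Theorem~\ref{thm:main} to the complete bipartite graph between rows and columns. The rows are light, with prior $K_1/n_1$, and the columns are heavy, with prior $K_2/n_2$. Choose $r'\in(r,r^*)$, and take $\tau=2r'\log n$ and $\gamma=\gamma^*$.

The left side of \eqref{eq:a} is $\lambda_1$. The left side of \eqref{eq:b} is $n^{\Phi(\gamma^*,r')+o(1)}$, and $\Phi(\gamma^*,r')<0$ by \eqref{eq:Phi}. The left side of \eqref{eq:c} is zero. So all assumptions hold for small $c$ and large $C$.

By \eqref{eq:muK}, we may also take $c$ so small that $\mu\sqrt{K_i}\ge n^{2c}$. A set as in the theorem then satisfies \eqref{eq:success}. Finally, an integer mean of a binomial distribution is also its mode. So under the product prior, the planted sets have sizes exactly $K_1$ and $K_2$ with probability at least $1/((n_1+1)(n_2+1))$, and they are uniform on that event. An algorithm as in the theorem would therefore achieve \eqref{eq:success} with probability at least $n^{-C}$, contradicting Theorem~\ref{thm:main}.
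\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
(Achievability) We may assume $\epsilon<\kappa$. Put $\kappa'=\kappa-\epsilon\in(0,\beta)$. Choose a random set $J$ of $\lceil n^{1-\kappa'}\rceil$ indices, and read the block with rows in $J^c$ and columns in $J$. With probability tending to one, $|C^*\cap J|=(1+o(1))K|J|/n$. The block is then a biclustering instance with
\[
\sigma=1-2\beta,\qquad A=2\beta-\kappa',\qquad B=\beta-\kappa',\qquad\lambda_1=(1+o(1))\lambda .
\]
In particular, $0<B<A/2$. For every $\gamma\in[0,1]$,
\[
\Phi(\gamma,r)=(1-\gamma)\beta+\gamma(1+\gamma)r-\kappa'\ge\epsilon ,
\]
so $r>r^*$ by \eqref{eq:Phi}. Algorithm~\ref{alg} does not use the exact sizes of the planted sets. It therefore recovers both $C^*\setminus J$ and $C^*\cap J$, in time $O(n|J|)$.

(Converse) Let $E$ be the set of entries read, viewed as a graph on $[n]$, and let $\rho_i=K/n$. Call a vertex heavy if it has more than $n^{1-\epsilon/2}$ neighbors, so that $|H|\le2n^{1-\kappa-\epsilon/2}$. Let $\gamma$ attain the minimum that defines $\kappa$, and put $\tau=2(r+\epsilon/8)\log n$.

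The left sides of \eqref{eq:a} and \eqref{eq:c} are at most $\lambda$ and $\lambda n^{-\epsilon/2}$, respectively. Since $\mu^2=n^{2\beta-1+o(1)}$, the left side of \eqref{eq:b} has exponent at most
\[
(1-\gamma)\beta+\gamma(1+\gamma)(r+\epsilon/8)-\kappa-\epsilon/2+o(1)\le-\epsilon/4+o(1).
\]
Thus Theorem~\ref{thm:main} applies for small $c$ and large $C$. As $\mu^2K=n^{\beta+o(1)}$, weak recovery implies \eqref{eq:success} when $c<\beta/2$. Conditioning on $|C^*|=K$ costs a factor of at most $n+1$ in probability, which completes the proof.
\end{proof}

\begin{remark}
The last argument applies unchanged to any constant $\lambda$, with $r=\kappa=0$ and $\gamma=1$. So for $K=n^{1-\beta}$ with $0<\beta<1/2$, under Conjecture~\ref{conj}, the running time $O(n^2\log n)$ in \cite{HWX} cannot be improved to $n^{2-\epsilon}$ by a non-adaptive algorithm.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lmm:source}}\label{app}

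Completing a tensor by guessing a few clique vertices is an idea from \cite[Section 11]{BB}. The conversion of bits to Gaussians is from \cite{MW,BBH}, and the cloning step is from \cite{BBH}.

Choose a constant $t$ with $k^t\ge n^{C+2}$, and let $d=2\ell+t$ and $J=d^{d+1}$. We are given a $(d+1)$-uniform hypergraph on $k+J$ blocks of size $m$. Call the last $J$ blocks \emph{anchors}. We carry out the following construction for each of the $m^J$ ways of guessing one vertex in every anchor.

For a tuple $v\in([k]\times[m])^d$, let $S(v)$ be the set of its elements. Let its \emph{pattern} be the map that sends each position to the rank of its element in $S(v)$. There are at most $d^d$ patterns, so we can reserve $d$ anchors for each. Let $X_v$ be the indicator of the hyperedge formed by $S(v)$ and the guessed vertices in the first $d+1-|S(v)|\ge1$ anchors reserved for the pattern of $v$.

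This hyperedge determines both $S(v)$ and the pattern, and hence $v$. So distinct tuples use distinct hyperedges. Under the null, the $X_v$ are independent $\Bern(1/2)$ for every guess. Under the alternative, let $x$ indicate the clique in the first $k$ blocks. For the correct guess, $X_v=1$ on the support of $x^{\otimes d}$, and the other $X_v$ are independent $\Bern(1/2)$.

Let $\varphi$ be the standard normal density and $\mu_1=\sqrt2\mu_0$. Replace each $1$ by a sample from $\calN(\mu_1,1)$. Replace each $0$ by a sample from the density proportional to $(2\varphi(y)-\varphi(y-\mu_1))_+$, obtained by rejection sampling from $\varphi$ with at most $n$ attempts. The function $2\varphi(y)-\varphi(y-\mu_1)$ is negative only for $y>(\log2)/\mu_1$, so its negative part has negligible mass. A $\Bern(1/2)$ bit is therefore mapped to $\calN(0,1)$, up to a negligible error in total variation.

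Call the resulting tensor $\widetilde X$. Form the two tensors $(\widetilde X\pm\widetilde G)/\sqrt2$, where $\widetilde G$ has fresh $\calN(0,1)$ entries. Up to a negligible error, they have independent standard Gaussian noise. Their mean is zero under the null, and it is $\mu_0x^{\otimes d}$ under the alternative with the correct guess.

Fixing the last $t$ indices gives $(km)^t$ pairs of $N\times N$ matrices, which are independent given $x$. Run the assumed test on every pair for every guess, and accept if any run accepts. There are polynomially many runs, so the probability of accepting under the null is negligible. Under the alternative with the correct guess, $k^t$ of the pairs follow the alternative in \eqref{eq:source}. The probability that none of them is accepted is at most $(1-n^{-C-1})^{k^t}+o(1)=o(1)$. This contradicts Conjecture~\ref{conj}.\qed

\begin{thebibliography}{99}\small
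\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020. arXiv:2005.08099.
\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.
\bibitem{BJ} G.~Bresler and T.~Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. In \emph{COLT}, 2023.
\bibitem{BIS} C.~Butucea, Y.~Ingster, and I.~Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM Probab. Stat.}, 19, 2015.
\bibitem{CLR} T.~T. Cai, T.~Liang, and A.~Rakhlin. Computational and statistical boundaries for submatrix localization in a large noisy matrix. \emph{Ann. Statist.}, 45, 2017.
\bibitem{DM} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Found. Comput. Math.}, 15, 2015.
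\bibitem{DJ04} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem{DJ09} D.~Donoho and J.~Jin. Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. R. Soc. A}, 367, 2009.
\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. arXiv:1510.09219, October 2015.
\bibitem{Ingster} Y.~Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem{JKW} J.~Jin, Z.~T. Ke, and W.~Wang. Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.}, 45, 2017.
\bibitem{KC} P.~Knight and J.~Chhor. Minimax optimal submatrix detection: Sharp non-asymptotic rates. arXiv:2605.09569, 2026.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
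\bibitem{Li} Z.~Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.
\bibitem{MW} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43, 2015.
\bibitem{MAC} J.~Mardia, H.~Asi, and K.~A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002, 2020.
\bibitem{MVW} J.~Mardia, K.~A. Verchand, and A.~S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451, 2024.
\bibitem{MoW} A.~Montanari and Yuchen Wu. Statistically optimal first-order algorithms: A proof via orthogonalization. \emph{Inf. Inference}, 13, 2024.
\bibitem{NR} A.~Nagda and P.~Raghavendra. On optimal distinguishers for planted clique. In \emph{FOCS}, 2025.
\bibitem{NW} A.~Nagda and A.~S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.
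\bibitem{ScW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.
\bibitem{SoW} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}
\end{document}
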